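# Preconditioning Can Destroy the Membership Privacy of Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from a Bayesian posterior with bounded loss reveals little about any one training record, and Stochastic Gradient Langevin Dynamics (SGLD) inherits this protection at equilibrium. Wu et al. (2019) proposed extending such guarantees to other stochastic gradient samplers, and measured only slightly more leakage for preconditioned SGLD (pSGLD).

We show that no such extension to pSGLD exists. Let $K$ be the ratio of the Lipschitz constant of the loss to the damping constant of the preconditioner. For every dataset size $n$, we construct a three-parameter classifier whose loss is arbitrarily close to constant, but for which one predicted label from a converged run reveals membership with error at most $10^4/K$. This holds at every temperature and batch size. Both three parameters and $K\ge1$ are necessary: otherwise, tempering reduces the equilibrium leakage to $O(1/n)$, independently of dimension and curvature. Without tempering, two parameters and any $K>0$ suffice for an attack with error $O(1/n)$.

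## 1 Introduction

SGLD (Welling and Teh 2011) is a standard way to sample the weights of a Bayesian neural network, and it has a natural connection to privacy. If the loss of each record varies by at most $B$, then adding a record changes the posterior density by a factor of at most $e^B$. Tempering reduces this factor further (Wang, Fienberg, and Smola 2015).

Wu et al. (2019) study this protection through the membership privacy leakage (Mpl) loss. They state a bound for SGLD consisting of a function of the loss bound and a vanishing step-size term, and suggest that it extends to other samplers. Their experiments include pSGLD (Li et al. 2016), which rescales coordinates as RMSprop does. It raises the attack's AUC from 0.536 to 0.551, which they attribute to its greater use of gradient information.

We ask how large this increase can be. There is good reason to expect it to be small. One record moves the averaged preconditioner by only $O(1/n)$, and the attacker sees a single model rather than the trajectory. Nevertheless, the dynamics can amplify this change to constant size.

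Our contributions are as follows.

- **Tempering does not protect pSGLD.** With three parameters, the threshold attack has error at most $10^4/K$, for every $n$, every $B>0$ and every temperature (Theorem 1). For a 1-Lipschitz loss and the default damping $10^{-5}$, this is 90% accuracy.
- **Damping does not protect untempered pSGLD.** With two parameters and any $K>0$, the attack has error $O(1/n)$. Polynomial curvature and running time suffice (Theorem 2).
- **The first failure needs three parameters and $K\ge1$.** If $d\le2$ or $K<1$, sufficiently tempered pSGLD has equilibrium leakage $O(1/n)$ (Theorem 3).

Section 2 reviews earlier work, Section 3 gives the analysis, and Section 4 discusses its scope. Two technical lemmas are proved in the appendix.

## 2 Related Work

**Membership Attack.** Shokri et al. (2017) developed membership attacks on learned models, and Yeom et al. (2018) analyzed the attack that thresholds the loss. The Mpl loss is based on the Bayes-optimal attack of Sablayrolles et al. (2019).

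**Privacy of SGLD.** Time-uniform guarantees are known under convexity or related assumptions when the injected noise does not depend on the data (Chourasia, Ye, and Shokri 2021; Altschuler and Talwar 2022; Bertazzi et al. 2025). Borovykh et al. (2023) give relative entropy bounds for anisotropic noise. The closest lower bound is due to Heller and Fetaya (2021), who show that SGLD can leak at intermediate times although the posterior is private. Their loss is unbounded, and the leakage disappears at convergence. Our losses are bounded and Lipschitz, and the leakage persists.

**pSGLD.** Rensmeyer and Niggemann (2024) show that pSGLD is biased even with vanishing step sizes, and compute its full-batch equilibrium in one dimension. Bias alone does not imply leakage. In fact, their formula implies privacy (Section 3.5).

**Elliptic Equations.** The generator of pSGLD is an elliptic operator in nondivergence form. Such operators can be very unstable in dimension three (Nadirashvili 1997; Safonov 1999; Le, Sun, and Tran 2026), and this motivated Theorem 1. We need a quantitative instability with diagonal coefficients, so we construct one directly. We borrow iterated laminates (see Conti, Faraco, and Maggi 2005) and the correctors of reiterated homogenization (Bensoussan, Lions, and Papanicolaou 1978). Theorem 2 uses a ratchet effect (see Reimann 2002). Theorem 3 adapts the method of Cordes (1956) to Gaussian space.

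## 3 Theoretical Analysis

### 3.1 Notation and Setting

A record is $z=(x,y)$, and its loss is $l(z,\theta)=-\log p(y|x;\theta)$ for $\theta\in\mathbb R^d$. The prior is $\gamma=\mathcal N(0,I)$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\langle\cdot\rangle$ for the average over a period. Products, quotients and roots of vectors are coordinatewise.

**pSGLD.** On a dataset $\mathcal D$, start from $\Theta_0\sim\gamma$ and $V_{-1}=0$, and iterate

$$g_t=\frac1{|\mathcal B_t|}\sum_{z\in\mathcal B_t}\nabla l(z,\Theta_t),\qquad V_t=\alpha V_{t-1}+(1-\alpha)g_t^2,\qquad G_t=\frac{\delta}{\delta+\sqrt{V_t}},$$

$$\Theta_{t+1}=\Theta_t-\epsilon_tG_t\big(\Theta_t+\tau|\mathcal D|g_t\big)+\sqrt{2\epsilon_tG_t}\,\eta_t,\qquad \eta_t\sim\mathcal N(0,I).$$

Here $\alpha\in[0,1)$, $\delta>0$ is the damping, and $\tau\in[0,1]$ tempers the likelihood. For $\tau=1$ this is the algorithm of Li et al. (2016), with rescaled step sizes and with their correction term omitted, as they recommend. Setting $G_t=1$ gives SGLD.

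The batches $\mathcal B_t$ are independent. They are either the full dataset or a fixed number of uniformly drawn records, with or without replacement.

Put

$$S_T=\sum_{t<T}\epsilon_t,\qquad \mathcal E_T=\frac{1+\sum_{t<T}\epsilon_t^2}{S_T}.$$

The released model is a single checkpoint $\Theta_J$, where $J<T$ is drawn independently with $P(J=t)=\epsilon_t/S_T$. These are the ensemble weights of Wu et al., and $\mathcal E_T$ is their remainder term.

**Assumption 1.** For all $z,\theta,\theta'$,

$$|l(z,\theta)-l(z,\theta')|\le B,\qquad |\nabla l(z,\theta)|\le K\delta,\qquad \|\nabla^2l(z,\theta)\|\le M<\infty .$$

The step sizes are nonincreasing and at most 1, and $\mathcal E_T\to0$.

Throughout, $n\ge2$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $d,K,\alpha,\delta$ and may change between occurrences.

**Membership Attack.** The attacker knows a shadow dataset $\mathcal S$ of $n-1$ records and a target $z^*$. A fair bit $m$ selects the training set, $\mathcal D_0=\mathcal S$ or $\mathcal D_1=\mathcal S\cup\{z^*\}$. The leakage of a released model $\theta$ is

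$$\mathrm{Mpl}=\max\big(P(m=1\mid z^*,\theta,\mathcal S)-\tfrac12,\,0\big).$$

By Bayes' rule, $\mathbb E[\mathrm{Mpl}]$ is one quarter of the total variation distance between the two output laws. An attack whose two error probabilities are at most $\eta$ therefore certifies $\mathbb E[\mathrm{Mpl}]\ge(1-2\eta)/4$, out of a maximum of $1/4$.

For comparison, the equilibrium of SGLD is the tempered posterior. Its log-likelihood ratio between $\mathcal D_1$ and $\mathcal D_0$ lies in $[-\tau B,\tau B]$, so $\mathrm{Mpl}\le\tau B/4$.

### 3.2 Analytical Framework

For fixed $\theta$, let $g^{(0)},g^{(1)},\dots$ be the gradients at $\theta$ of independent batches. Define

$$G=\frac{\delta}{\delta+\big((1-\alpha)\sum_{i\ge0}\alpha^i(g^{(i)})^2\big)^{1/2}},\qquad a(\theta)=\mathbb E\,G,\qquad b(\theta)=\tau|\mathcal D|\,\mathbb E[Gg^{(0)}].\tag{1}$$

Both $a$ and $b$ are bounded and Lipschitz, and $1/(1+K)\le a_j\le1$. The generator of pSGLD is

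$$\mathcal Lu=\sum_ja_jN_ju-b\cdot\nabla u,\qquad N_j=\partial_j^2-\theta_j\partial_j .$$

We write $\mathcal L_m$ when $\mathcal D=\mathcal D_m$. The next two lemmas hold under Assumption 1.

**Lemma 1 (Finite-time error).** *We have $\sup_t\mathbb E|\Theta_t|^4\le n^C$. If $u\in C^2$ has a locally Lipschitz Hessian, and its derivatives of orders one to three are bounded by $U(1+|\theta|)$, then*

$$|\mathbb E\,\mathcal L_mu(\Theta_J)|\le n^C(1+M)\,U\,\mathcal E_T^{1/4}.$$

**Lemma 2 (Equilibrium).** *As $T\to\infty$, the law of $\Theta_J$ converges weakly to a probability measure $\rho_m$. Every finite signed measure $\mu$ with $\int\mathcal L_mu\,d\mu=0$ for all $u\in C_c^\infty$ is a multiple of $\rho_m$.*

To bound an attack's error, we dominate its error indicator by a bounded continuous function $\varphi$. We then construct $u$ such that $\mathcal L_mu$ controls $\varphi$, and apply Lemma 1. By Lemma 2, the bound passes to equilibrium.

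### 3.3 Lower Bounds for the Mpl Loss

The *threshold attack* answers "member" when $l(z^*,\theta)<\log2$. For a binary classifier, it needs only the predicted label of the target.

**Theorem 1 (Leakage at every temperature).** *Let $K\ge2\cdot10^4$. Fix any $n$, $B\in(0,1]$, $\tau\in[0,1]$ and batching scheme. There are a binary classifier with $d=3$ satisfying Assumption 1, a dataset $\mathcal S$ and a target $z^*$ such that, for both values of $m$, the threshold attack on $\Theta_J$ errs with probability at most*

$$\frac{10^4}{K}+P\,\mathcal E_T^{1/4}.$$

*Here $M,P\le(n^{\log n}/B)^C$. At equilibrium, $\mathbb E[\mathrm{Mpl}]\ge\frac14-5000/K$.*

**Theorem 2 (Leakage at every damping).** *Let $K>0$ and $\tau\in(0,1]$. For any $n$, $B\in(0,1]$ and batching scheme, there is such an example with $d=2$ and error at most*

$$\frac{C}{n\tau^2}+P\,\mathcal E_T^{1/4}.$$

*Here $M,P\le(n/B)^C$.*

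**The Classifiers.** Both examples have inputs $x\in\{0,1\}$ and

$$p(1|x;\theta)=\tfrac12e^{-\phi_x(\theta)},\qquad \phi_x(\theta)=\delta\lambda\,\Omega_x(\theta)-x\,\delta\sqrt\lambda\,\tanh(\theta_1-s_*).\tag{2}$$

The function $\Omega_x$ satisfies $|\Omega_x|\le C$ and oscillates at a small scale $\lambda$. The dataset $\mathcal S$ consists of $n-1$ records $(0,1)$, and $z^*=(1,1)$.

For $\lambda\le B^2/C$, the following facts hold.

- Equation (2) defines a classifier with $|l-\log2|\le B/2$ for both labels.
- For both labels, $|\nabla l|\le(1+O(\sqrt\lambda))|\nabla\phi_x|$.
- Whenever $|\theta_1-s_*|\ge C\sqrt\lambda$, the attack answers "member" exactly when $\theta_1>s_*$.

**The Amplifier.** Theorem 1 rests on an algebraic lemma. Let $j(i)\in\{1,2,3\}$ be congruent to $i$ modulo 3. Given $\mathsf a:\mathbb T^k\to(0,\infty)^3$, set $\mathsf a^{(k)}=\mathsf a$ and

$$\mathsf a^{(i-1)}=\frac{\big\langle \mathsf a^{(i)}/\mathsf a^{(i)}_{j(i)}\big\rangle_{y_i}}{\big\langle1/\mathsf a^{(i)}_{j(i)}\big\rangle_{y_i}},\qquad i=k,\dots,1.\tag{3}$$

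We call $\mathsf a^{(0)}$ the *effective value* of $\mathsf a$. Formula (3) gives the average diffusion rates across thin layers orthogonal to coordinate $j(i)$.

**Lemma 3 (Amplification).** *Let $R\ge2$ and $0<\varepsilon<1$. There are $k=O(\log(R/\varepsilon))$ and piecewise constant maps*

$$\mathsf a^0,\mathsf a^1:\mathbb T^k\to\Big[\frac1{2+892R},\frac12\Big]^3,\qquad\|\mathsf a^1-\mathsf a^0\|_\infty\le\varepsilon,$$

*with effective values $\frac16(1,1,1)$ and $\frac1{2R+4}(1,1,R)$. For every $\varsigma>0$ and all $y$ outside a set of measure $4k\varsigma$, both maps are constant on the $\ell_\infty$-ball of radius $\varsigma$ about $y$.*

The idea is to alternate layers in which coordinate 2 is nearly frozen with layers in which coordinate 1 is nearly frozen. Speeding up coordinate 1 in the former and slowing coordinate 2 in the latter changes their effective ratio by almost twice the local perturbation.

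**Proof.** Consider positive vectors up to scaling. The *aspect* of a vector is its largest entry divided by its smallest.

A pair of vectors *splits in direction $j$* into two pairs if it is a convex combination of them once every vector is scaled to have $j$-th entry 1. This is rule (3) for a map with two values.

A pair is *neutral* if its members agree. It is *simple*, with base $a$ and ratio $r\ge1$, if one member is $a$ and the other is $a$ with one entry multiplied by $r$. It is *standard* if it is simple with base $(1,1,1)$. Write $\hat r=1+(r-1)/0.9$, so that $\hat r\le r/0.9$.

*Reducing the ratio.* By symmetry, consider the standard pair $((1,1,1),(r,1,1))$, and put $s=\sqrt{\hat r}$. It splits in direction 2, with equal weights, into

$$E=\Big(\big(1.8,1,\tfrac2{1+s}\big),\big(1.8s^2,1,\tfrac{2s}{1+s}\big)\Big),\qquad F=\Big(\big(0.2,1,\tfrac{2s}{1+s}\big),\big(0.2,1,\tfrac2{1+s}\big)\Big).$$

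Put $v=0.9(1+s)$ and $w=(1+s)/(2s)$. Up to scaling, $E=((v,sw,1),(sv,w,1))$. It splits in direction 3, with equal weights, into

$$X=\big((1.8v,\,0.2w,\,1),(1.8\hat sv,\,0.2w,\,1)\big),\qquad Y=\big((0.2v,\,1.8\hat sw,\,1),(0.2v,\,1.8w,\,1)\big).$$

The pairs $F,X,Y$ are simple, with ratios at most $\hat s$. Their bases have aspects at most $5s$, $16.2s$ and $5s$.

*Restoring the base.* Take a simple pair with base $a$ and ratio $\varrho$, a direction $j$, and a number $c\ge1$. Scale the $j$-th entries to 1, and let $u^0,u^1\in\mathbb R^2$ be the remaining entries. One of these two vectors, $u$, is coordinatewise the smaller. Let $\bar u$ be the one belonging to the base. Then $0.1u=\nu\bar u$ with $\nu\in\{0.1,\,0.1/\varrho\}$. With $p=(1-\nu)/c$, split

$$u^m=p\cdot\frac{u^m-0.1u}{p}+(1-p)\cdot\frac{0.1u}{1-p}.$$

The first pair is simple with ratio $\hat\varrho$. Its base is $a$ with the $j$-th entry divided by $c$. The second pair is neutral. Since $\nu\le1-p\le1$, its aspect is at most $10\varrho$ times that of $a$.

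Apply this operation twice to each of $F,X,Y$, lowering the two larger entries of the base to the smallest. The resulting standard pairs have ratios $r'$ with

$$r'-1\le\frac{s-1}{0.9^3}\le\frac{r-1}{2\cdot0.9^4}\le0.77\,(r-1).$$

The neutral pairs have aspect at most $10\,(s/0.81)(16.2s)=200s^2\le223r$.

*Iteration.* Start from $((1,1,1),(1,1,R))$ and repeat until every standard pair has ratio at most $1+\varepsilon$. This gives a binary tree of depth $O(\log(R/\varepsilon))$.

Scale each leaf vector to have sum $1/2$, which gives the stated range and closeness. Rule (3) is a weighted average, so the effective values also have sum $1/2$.

Realize each split by testing whether $y_i\in[0,p)$, where $p$ is its weight and $y_i$ is the next variable with the required direction. Averaging over skipped variables changes nothing. Each tested variable is uniform given the earlier ones, and lies within $\varsigma$ of $0$ or $p$ with probability at most $4\varsigma$. This proves the last claim. ∎

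**Proof of Theorem 1.** Set $R=3K/10^4\ge6$ and $s_*=0$.

*Step 1: Encoding rates as amplitudes.* Let $\xi_0,\xi_1,\dots$ be the fractions occupied by $z^*$ in independent batches from $\mathcal D_1$. Each has mean $1/n$. For $3/2\le c\le K-1$ and $|c'|\le1$, define

$$W(c,c')=\Big((1-\alpha)\sum_i\alpha^i(c+\xi_ic')^2\Big)^{1/2},$$

$$A(c,c',v)=\mathbb E\frac1{1+W|\cos v|},\qquad \Phi(c,c')=\langle1/A\rangle_v^{-1}.$$

We have $1/2\le W\le K$, so derivatives of any fixed order in $(c,c')$ are bounded by $C$. Moreover,

$$\Phi(c,0)=\frac1{1+2c/\pi},\qquad \partial_{c'}W\ge\frac{1-\alpha}{2K}\sum_i\alpha^i\xi_i .$$

The last expression has mean $1/(2Kn)$, so $\partial_{c'}\Phi\le-\varepsilon$ for some $\varepsilon=1/(Cn)$.

Apply Lemma 3 with this $\varepsilon$, so that $k=O(\log n)$. By the intermediate value theorem, there are piecewise constant $c_j(y)$ and $c_j'(y)\in[-1,1]$ with

$$\Phi(c_j,mc_j')=\mathsf a^m_j\qquad(m=0,1).$$

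They satisfy $c_j\ge\pi/2$ and $c_j+1\le1402R\le0.43K$. Construct a second family of amplitudes with $\mathsf a^0$ and $\mathsf a^1$ exchanged.

*Step 2: Smoothing.* Mollify both families on $\mathbb T^k$ with a product kernel of radius $\varsigma$. Use the first family for $\theta_1\ge\sigma$, the second for $\theta_1\le-\sigma$, and smooth convex combinations in between. This defines $c_j,c_j'$ as functions of $(\theta_1,y)$.

Fix $m$ and put $\mathsf a_j=\Phi(c_j,mc_j')$. Form the averages (3) with $\theta_1$ as a parameter. Each averaging preserves the range $[1/(1+K),1]^3$ and is $C$-Lipschitz in $L^1$ on that range. For $|\theta_1|\ge\sigma$, mollification therefore changes the effective value by at most $C^kk\varsigma$.

Up to this error, when $m=1$ we have $\mathsf a_1^{(0)}=1/(2R+4)$ on the right and $\mathsf a_1^{(0)}=1/6$ on the left. When $m=0$ the sides are exchanged.

For $m=1$, choose a smooth $\varphi(\theta_1)$ with $1_{\theta_1\le\sigma}\le\varphi\le1_{\theta_1\le2\sigma}$. For $m=0$, take its reflection. For small $\lambda$, it dominates the error indicator.

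Let $\mu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-\theta_1^2/2}/\mathsf a_1^{(0)}$. As $\sigma$ and $C^kk\varsigma$ tend to zero, $\mu(\varphi)\to3/(R+5)$. We can therefore fix $\sigma=1/C$ and $\varsigma=n^{-C}$ so that

$$\mu(\varphi)\le\frac3{R+4}.\tag{4}$$

*Step 3: Correcting for the layers.* The function $f=(\varphi-\mu(\varphi))/\mathsf a_1^{(0)}$ has Gaussian mean zero. Let $u_0(\theta_1)=-\int_0^\infty e^{tN_1}f\,dt$. Then $N_1u_0=f$, and Mehler's formula gives $\|u_0^{(p)}\|_\infty\le\|f^{(p)}\|_\infty$ for $p\ge1$.

Set $H^{(0)}=(f,0,0)$. With $e_j$ the unit vectors, define

$$w_i=\frac{(\mathsf a^{(i-1)}-\mathsf a^{(i)})\cdot H^{(i-1)}}{\mathsf a^{(i)}_{j(i)}},\qquad H^{(i)}=H^{(i-1)}+w_ie_{j(i)}.$$

Then $\mathsf a^{(i)}\cdot H^{(i)}$ does not depend on $i$. Hence $H=H^{(k)}$ satisfies

$$\mathsf a\cdot H=\varphi-\mu(\varphi).\tag{5}$$

By (3), $w_i$ has mean zero in $y_i$. Let $\chi_i(\theta_1,y_1,\dots,y_i)$ be the periodic mean-zero solution of $\partial_{y_i}^2\chi_i=w_i$.

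These functions and their partial derivatives up to order four are bounded by $n^C$, for the following reasons.

- If the derivatives of $\mathsf a^{(i)}$ of each order $1\le p\le4$ are at most $L^p$, the chain rule bounds those of $\mathsf a^{(i-1)}$ by $(CL)^p$. Also, $C^k$ is polynomial in $n$.
- The vector $H^{(i)}$ is $H^{(0)}$ multiplied by $i$ matrices of norm at most $C$, each a smooth function of two consecutive averages. The product rule bounds its derivatives.
- The function $\chi_i$ is the convolution of $w_i$ with a bounded kernel.

From now on, evaluate everything at $y_i=\theta_{j(i)}/h^i$, where $0<h<1$. Put

$$u_1=u_0+\sum_{i=1}^kh^{2i}\chi_i .$$

In $\partial_j^2(h^{2i}\chi_i)$, differentiating twice in $y_i$ contributes $w_i$ if $j=j(i)$. Every other term retains a factor $h$, as does every first derivative of $h^{2i}\chi_i$. Thus

$$N_ju_1=H_j+O\big(n^Ch(1+|\theta|)\big).\tag{6}$$

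Write $Q$ for any quantity bounded by $(n/h^k)^C$. The functions $c,c',\mathsf a,H,\nabla u_1$ and their first three derivatives in $\theta$ are bounded by $Q$.

*Step 4: Correcting for the loss.* In (2), take

$$\Omega_x(\theta)=\sum_{j=1}^3\big(c_j(\theta)+xc_j'(\theta)\big)\sin(\theta_j/\lambda).$$

Since $0.43\sqrt3<1$, the gradient bound in Assumption 1 holds once $Q\sqrt\lambda$ is small.

The batch gradients are $g^{(i)}_j=\delta(c_j+m\xi_ic_j')\cos(\theta_j/\lambda)+O(Q\sqrt\lambda)$. Up to $O(Q\sqrt\lambda)$, the coefficients (1) are therefore the values at $v=\theta_j/\lambda$ of

$$\tilde a_j=A(c_j,mc_j',v),\qquad \tilde b_j=\tau|\mathcal D_m|\delta\cos v\;\mathbb E\frac{c_j+m\xi_0c_j'}{1+W(c_j,mc_j')|\cos v|}.$$

Let $\tilde\chi_j(\theta,v)$ be the periodic mean-zero solution of

$$\partial_v^2\tilde\chi_j=\Big(\frac{\mathsf a_j}{\tilde a_j}-1\Big)H_j+\frac{\tilde b_j}{\tilde a_j}\,\partial_ju_1 .$$

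It exists because both terms have mean zero in $v$. For the first, this is the definition of $\Phi$. The second changes sign under $v\mapsto v+\pi$.

Put $u=u_1+\lambda^2\sum_j\tilde\chi_j(\theta,\theta_j/\lambda)$. By (5) and (6), up to an error $O((n^Ch+Q\sqrt\lambda)(1+|\theta|))$,

$$\mathcal L_mu=\sum_j\Big[\tilde a_j\big(H_j+\partial_v^2\tilde\chi_j\big)-\tilde b_j\partial_ju_1\Big]=\mathsf a\cdot H=\varphi-\mu(\varphi).$$

The function $\partial_v^2\tilde\chi_j$ is smooth in $\theta$ and Lipschitz in $v$. Lemma 1 thus applies with $U,M\le Q/\lambda$. Together with (4), it gives

$$\mathbb E\,\varphi(\Theta_J)\le\frac3{R+4}+n^Ch+Q\sqrt\lambda+Q\lambda^{-2}\mathcal E_T^{1/4}.$$

Choose $h=n^{-C_1}$ and then $\lambda=B^2n^{-C_2\log n}$. For large constants $C_1,C_2$, the first three terms sum to at most $3/R=10^4/K$, for both values of $m$. ∎

The second example uses a different mechanism. Unequal rescaling of two coordinates converts a tiny asymmetric ripple in the loss into a steady drift along the ripple.

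**Proof of Theorem 2.** We may assume $n\tau^2\ge1$. Choose a smooth periodic $Z$ whose derivative $q$ satisfies $|q|\le1$ and $\langle q|q|\rangle<0$. A short, deep negative part and a long, shallow positive part of $q$ will do. For $c\ge0$ and $j=1,2$, put

$$A_j=\frac1{1+jc|q|},\qquad A=A_1+4A_2,\qquad w=\frac{A_1}A=\frac{1+2c|q|}{5+6c|q|}.$$

Since $\langle q\rangle=0$, the smooth function $f(c)=-c\langle wq\rangle/\langle w\rangle$ satisfies

$$f(c)=-\tfrac45\langle q|q|\rangle c^2+O(c^3).$$

For a small constant $f_0>0$, it therefore has a smooth inverse from $[f_0,4f_0]$ into $(0,K/3]$.

Fix a smooth $\psi:\mathbb R\to[1,4]$ with bounded derivatives, such that $\psi(s)\ge s$ for $s\le3$ and $\psi(s)\le s$ for $s\ge2$. Define

$$\Lambda=\tau\delta f_0\big(n-\tfrac12\big),\qquad c(\theta_1)=f^{-1}\big(f_0\psi(\theta_1/\Lambda)\big),\qquad v=\frac{\theta_1+2\theta_2}\lambda .$$

In (2), take $\Omega_x=c(\theta_1)Z(v)$ and $s_*=2.5\Lambda$. The gradient bound holds for small $\lambda$, because $\sqrt5/3<1$. Up to $O(n^C\sqrt\lambda)$, the coefficients (1) are $a_j=A_j$ and $b_j=\tau|\mathcal D_m|\delta\,jcqA_j$.

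Define the effective drift

$$F_m(\theta_1)=-\theta_1+\tau|\mathcal D_m|\delta f(c)=-\theta_1+\Big(1+\frac{2m-1}{2n-1}\Big)\Lambda\psi(\theta_1/\Lambda).$$

Then $F_1\ge\Lambda/(2n)$ for $\theta_1\le3\Lambda$, and $F_0\le-\Lambda/(2n)$ for $\theta_1\ge2\Lambda$.

Let $\varphi$ be a fixed smooth $[0,1]$-valued function of $\theta_1/\Lambda$. For $m=1$, it equals 1 when $\theta_1\le2.6\Lambda$ and 0 when $\theta_1\ge3\Lambda$. For $m=0$, it equals 1 when $\theta_1\ge2.4\Lambda$ and 0 when $\theta_1\le2\Lambda$. For small $\lambda$, it dominates the error indicator. Choosing $u_0(\theta_1)$ with $u_0'=(2m-1)\varphi$ gives

$$u_0''+F_mu_0'\ge\frac\Lambda{2n}\varphi-\frac C\Lambda .$$

Put $\bar a=\langle w\rangle/\langle1/A\rangle\in[1/(1+K),1]$. Let $\chi(\theta_1,v)$ be the periodic mean-zero solution of

$$\partial_v^2\chi=\frac{\bar a}A\big(u_0''+F_mu_0'\big)-w\big(N_1u_0-\tau|\mathcal D_m|\delta\,cq\,u_0'\big).$$

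The right side has mean zero by the definition of $f$. For $u=u_0+\lambda^2\chi$, differentiation gives

$$\mathcal L_mu=\bar a\big(u_0''+F_mu_0'\big)+O\big(n^C\sqrt\lambda\,(1+|\theta|)^2\big).$$

Lemma 1 applies with $U,M\le n^C/\lambda$, so

$$\mathbb E\,\varphi(\Theta_J)\le\frac{Cn}{\Lambda^2}+n^C\sqrt\lambda+n^C\lambda^{-2}\mathcal E_T^{1/4}.$$

Finally, $n/\Lambda^2\le C/(n\tau^2)$, and we take $\lambda=B^2n^{-C_1}$ for a large constant $C_1$. ∎

### 3.4 Uniform Bound for the Mpl Loss

We now show that Theorem 1 has no analogue with fewer parameters or with $K<1$. Theorem 2 shows that the temperature condition below cannot be dropped.

**Theorem 3 (When tempering works).** *Under Assumption 1, suppose that either*

1. *$K<1$, in which case put $\kappa=1-K$; or*
2. *$d\le2$, in which case put $\kappa=2/(K+2)$.*

*If $\beta:=\tau nK\delta\le\kappa/4$, then for every $\mathcal S$ and $z^*$ an equilibrium sample satisfies*

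$$\mathbb E[\mathrm{Mpl}]\le\frac{18\,(4K+3)}{\kappa^4\,n\sqrt{1-\alpha}}.$$

**Proof.** *Sensitivity of the coefficients.* Let superscripts $0,1$ indicate the dataset. Couple the batches by replacing each occurrence of $z^*$ with a uniform record of $\mathcal S$, chosen outside the batch when sampling without replacement. The $i$-th gradients then differ by at most $2K\delta\xi_i$, where $\xi_i$ is the fraction of the batch occupied by $z^*$. The same bound holds for full batches. By the triangle inequality in (1),

$$\mathbb E|G^1-G^0|\le2K\sqrt{1-\alpha}\sum_i\alpha^{i/2}\,\mathbb E\xi_i\le\frac{4K}{n\sqrt{1-\alpha}}.$$

With $\Delta=(4K+3)/(n\sqrt{1-\alpha})$, this gives $|a^1-a^0|\le\Delta$ and $|b^1-b^0|\le\beta\Delta$. We also have $|b|\le\beta$ and $|b_j|\le\beta a_j$.

*A contraction.* Let $N=\sum_jN_j$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. The Hermite polynomial with multi-index $\mathbf k$ is an eigenfunction of $N_j$ with eigenvalue $-k_j$. Hence

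$$\sum_j\|N_ju\|^2\le\|Nu\|^2,\qquad\|\nabla u\|\le\|Nu\|,\qquad\|(N_1-N_2)u\|\le\|Nu\|.$$

In case 1, set $\omega=1$. By (1), $\sum_j(1-a_j)^2\le K^2$.

In case 2, set $\omega=d/\sum_ja_j$, so that $\omega|a|\le2$. The operator $\sum_j(1-\omega a_j)N_j$ vanishes for $d=1$. For $d=2$ it equals $\frac{a_2-a_1}{a_1+a_2}(N_1-N_2)$, and the prefactor has absolute value at most $K/(K+2)$.

In both cases,

$$1\le\omega\le2/\kappa,\qquad|\omega b|\le2\beta,\qquad\Big\|\sum_j(1-\omega a_j)N_ju\Big\|\le(1-\kappa)\|Nu\|.$$

Let $N^{-1}$ invert $N$ on mean-zero functions and annihilate constants. Then $\mathcal T_m=(N-\omega_m\mathcal L_m)N^{-1}$ has norm at most $1-\kappa+2\beta\le1-\kappa/2$.

*The equilibrium densities.* Put $f_m=(I-\mathcal T_m^*)^{-1}1$. Then $\|f_m\|\le2/\kappa$, and $\int f_m\,d\gamma=1$ because $\mathcal T_m1=0$. For $u\in C_c^\infty$,

$$\int(\mathcal L_mu)\,\omega_mf_m\,d\gamma=\int\big((I-\mathcal T_m)Nu\big)f_m\,d\gamma=\int Nu\,d\gamma=0 .$$

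By Lemma 2, $\omega_mf_m\gamma$ is a multiple of $\rho_m$. In particular $f_m\ge0$, and this measure has mass at least 1.

In case 2 we have $|\omega_1-\omega_0|\le\omega_0\omega_1\Delta$, and in case 1 the difference is zero. Consequently,

$$\|\mathcal T_1-\mathcal T_0\|\le\sup|\omega_1a^1-\omega_0a^0|+\sup|\omega_1b^1-\omega_0b^0|\le\frac{6(1+\beta)\Delta}{\kappa}\le\frac{8\Delta}\kappa .$$

The resolvent identity gives $\|f_1-f_0\|\le32\Delta/\kappa^3$, and so $\|\omega_1f_1-\omega_0f_0\|\le72\Delta/\kappa^4$. Both masses are at least 1, so $\mathrm{TV}(\rho_0,\rho_1)\le72\Delta/\kappa^4$. Dividing by four proves the theorem. ∎

### 3.5 Other Theoretical Perspectives

**Connection to Differential Privacy.** If both errors of an attack are at most $\eta$, then $(\varepsilon_0,\delta_0)$-differential privacy requires $1-\eta\le e^{\varepsilon_0}\eta+\delta_0$. For $\tau=1$ and $\delta_0\le1/2$, Theorem 2 thus forces $\varepsilon_0\ge\log n-C$ at equilibrium. The posterior of the same model is $(B,0)$-differentially private.

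**The One-Parameter Case.** For $d=1$ and full batches, Rensmeyer and Niggemann (2024) show that the equilibrium density is proportional to the posterior density times $\delta+|g(\theta)|$, where $g$ is the mean gradient. One record changes the logarithm of this factor by at most $2K/n$. Hence $\mathrm{Mpl}\le\tau B/4+K/n$ at every temperature. For full batches, the dimension in Theorem 2 is therefore also minimal.

## 4 Discussions

**Last Iterates.** The law of $\Theta_J$ is a mixture of the laws of the iterates. There are therefore arbitrarily late fixed iterations at which the attack's error, averaged over $m$, is at most the equilibrium bound plus $o(1)$.

**Limitations.** The examples are worst-case constructions and do not predict the leakage of ordinary networks. Theorem 1 uses quasi-polynomial curvature, and we do not know whether polynomial curvature suffices at high temperature. Theorem 2 detects the target through its contribution to the total gradient, and its constant grows like $\delta^{-2}$. Theorem 3 concerns the equilibrium law and gives no total variation bound at a finite step size. For $d\ge3$, we have not located the critical value of $K$ between Theorems 1 and 3.

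## 5 Conclusions

The membership guarantee that a bounded loss gives to posterior sampling does not extend to pSGLD, even with bounded gradients and vanishing step sizes. At high temperature the equilibrium leakage is $O(1/n)$ if the model has at most two parameters or the damping exceeds the gradient bound. With three parameters and weak damping, the preconditioner alone can disclose a record, however large the dataset is.

## Appendix

**Proof of Lemma 1.** Let $\beta=\tau nK\delta$. Let $x$ be the $j$-th coordinate of $\Theta_t$, and put $e=\epsilon_tG_{t,j}\in[\epsilon_t/(1+K),\epsilon_t]$. Given the past and the current batch, the next value of this coordinate is Gaussian with variance $2e$ and mean $(1-e)x+ew$, where $|w|\le\beta$. Its fourth moment is at most

$$(1-e)x^4+e\beta^4+12e(x^2+\beta^2)+12e\le(1-e/2)x^4+Ce(1+\beta)^4 .$$

Induction gives the moment bound. This also proves the second claim when $\mathcal E_T>1$, so assume $\mathcal E_T\le1$.

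Put $F(\theta,g,G)=\sum_jG_j(N_ju-\tau|\mathcal D_m|g_j\partial_ju)(\theta)$. Taylor's formula and the moment bound give

$$\mathbb E[u(\Theta_{t+1})-u(\Theta_t)]=\epsilon_t\,\mathbb EF(\Theta_t,g_t,G_t)+O(n^CU\epsilon_t^{3/2}).\tag{7}$$

Fix a lag $s\ge1$. For $t\ge s$, form the variables $(g^{(0)},G)$ of (1) at the point $\Theta_{t-s}$, using the batches $\mathcal B_t,\dots,\mathcal B_{t-s}$ followed by fresh ones. These batches are independent of $\Theta_{t-s}$, so

$$\mathbb EF(\Theta_{t-s},g^{(0)},G)=\mathbb E\,\mathcal L_mu(\Theta_{t-s}).$$

The displacement $Y=\max_{0\le i\le s}|\Theta_{t-i}-\Theta_{t-s}|$ has $L^2$ norm at most $n^Cs\sqrt{\epsilon_{t-s}}$. Each coordinate of $\sqrt{V_t}$ is a weighted Euclidean norm of past gradients, so

$$|g_t-g^{(0)}|+|G_t-G|\le C(MY+\alpha^{s/2}).$$

By Cauchy–Schwarz and the moment bound,

$$\big|\mathbb EF(\Theta_t,g_t,G_t)-\mathbb E\,\mathcal L_mu(\Theta_t)\big|\le n^C(1+M)U\big(s\sqrt{\epsilon_{t-s}}+\alpha^{s/2}\big).$$

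For $t<s$, the difference is at most $n^CU$.

Sum (7) over $t<T$. The left side telescopes to $O(n^CU)$. Using $\epsilon_t\le\epsilon_{t-s}$ and $\sum_{t<T}\epsilon_t^{3/2}\le S_T\sqrt{\mathcal E_T}$, we obtain

$$|\mathbb E\,\mathcal L_mu(\Theta_J)|\le n^C(1+M)U\big(s\sqrt{\mathcal E_T}+\alpha^{s/2}\big).$$

Take $s=\lceil\mathcal E_T^{-1/4}\rceil$ and use $\alpha^{s/2}\le C/s$. ∎

**Proof of Lemma 2.** In this proof, constants may depend on the model and the dataset. The operator $\mathcal L_m$ is uniformly elliptic with locally Lipschitz coefficients, and $\mathcal L_m|\theta|^2\le C-|\theta|^2/C$. A diffusion with these properties is nonexplosive and has a unique invariant probability measure (Khasminskii 2012, Chapters 3 and 4). Call it $\rho_m$.

Let $\mathcal R=\int_0^\infty e^{-t}e^{t\mathcal L_m}\,dt$ be the resolvent kernel, and let $f\in C_c^\infty$. Then $u=\mathcal Rf$ is bounded and $C^2$, and $u-\mathcal L_mu=f$. After rescaling a ball of radius $1/(1+|\theta|)$ about $\theta$ to unit size, the coefficients are uniformly bounded and Lipschitz. The interior gradient estimate thus gives $|\nabla u(\theta)|\le C(1+|\theta|)$.

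For smooth cutoffs $\zeta_r=\zeta(\cdot/r)$, it follows that $\mathcal L_m(\zeta_ru)\to\mathcal L_mu$ boundedly and pointwise. The hypothesis on $\mu$ extends to $C_c^2$ by mollification. Hence $\int\mathcal L_mu\,d\mu=0$, which means that $\mu\mathcal R=\mu$.

The positive part of $\mu$ satisfies $\mu^+\mathcal R\ge\mu^+$, and both sides have equal mass. So $\mu^+$ is invariant for $\mathcal R$, and therefore for the diffusion. The same holds for $\mu^-$, and thus $\mu$ is a multiple of $\rho_m$.

Finally, Lemma 1 shows that the laws of $\Theta_J$ are tight and that every limit point satisfies the hypothesis on $\mu$. They therefore converge to $\rho_m$. ∎
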